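# A Short Proof of the Convergence Rates for Graph-Based Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gelato estimator of Zhou, Rütimann, Xu and Bühlmann selects a Gaussian graphical model by thresholded Lasso regressions and refits it by maximum likelihood. We give a short, self-contained proof of their main theorem, including its bounds on the selected graph, the precision matrix, the covariance matrix and the Kullback–Leibler risk. The only probabilistic input is the chi-square tail bound, applied to finitely many fixed vectors. For the refitting stage, the likelihood equations and one scalar identity give all three rates at once. The resulting bounds are non-asymptotic and have explicit constants.

## 1 Introduction

A covariance matrix of dimension $p$ can be estimated from $n\ll p$ observations if its inverse is sparse. Penalized likelihood achieves this at a Frobenius rate governed by the number of edges in the conditional independence graph [Rothman et al., 2008]. Zhou, Rütimann, Xu and Bühlmann [2011], cited below as ZRXB, showed that weak edges need not be counted in full. Their Gelato procedure thresholds the nodewise regressions of Meinshausen and Bühlmann [2006] and then computes the maximum likelihood estimator (MLE) on the selected graph. Their Theorem 1 bounds the size of that graph, and the estimation error, in terms of the *essential sparsity*.

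This paper gives an elementary proof of that theorem. There are three simplifications. (i) One union bound over a finite set of vectors controls both the noise and the restricted eigenvalue. No net, chaining, Gaussian comparison or random matrix theorem is needed. (ii) The weak coefficients enter the Lasso analysis through the population covariance. All $p$ regressions are then covered by one inequality, with no case distinction and no sparse eigenvalues of the design. (iii) The MLE is analyzed directly from its likelihood equations. This removes the Taylor expansion, the localization argument, and the separate proofs for the covariance matrix and the risk.

The one result quoted without proof is the chi-square inequality (10). Section 3.1 credits the ideas we borrow and compares the proof with the available alternatives.

**Notation.** For matrices, $\langle A,W\rangle=\mathrm{tr}(A^\top W)$, and $\|A\|_F$ and $\|A\|_2$ are the Frobenius and operator norms. We put $|A|_1=\sum_{i,j}|A_{ij}|$ and $|A|_\infty=\max_{i,j}|A_{ij}|$. For a set $T$ of index pairs, $A_T$ agrees with $A$ on $T$ and vanishes elsewhere. The standard basis of $\mathbb R^p$ is $e_1,\dots,e_p$. An edge set is a symmetric set of *ordered* off-diagonal pairs. If each undirected edge is counted once, our bounds on edge sets are halved.

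## 2 The model and the method

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of $X\sim\mathcal N_p(0,\Sigma_0)$, where $p\ge2$, $\Sigma_0\succ0$ and $\Sigma_{0,ii}=1$ for all $i$. Write $\Theta_0=(\theta_{0,ij})=\Sigma_0^{-1}$ and $E_0=\{(i,j):i\ne j,\ \theta_{0,ij}\neq0\}$. Regressing each coordinate on the others gives
$$X_i=\sum_{j\ne i}\beta^i_jX_j+V_i,\qquad \beta_j^i=-\theta_{0,ij}/\theta_{0,ii},$$
where $V_i$ is independent of $(X_j)_{j\ne i}$ and has variance $1/\theta_{0,ii}\le1$. Let $B$ be the matrix with zero diagonal and entries $B_{ji}=\beta_j^i$. Then
$$\Sigma_0(I-B)=\mathrm{diag}(\Theta_0)^{-1}.\tag{1}$$

Put $\lambda=\sqrt{2\log(p)/n}$. Following ZRXB, let $s^i_{0,n}$ be the least integer with
$$\sum_{j\ne i}\min\{\theta_{0,ij}^2,\lambda^2\theta_{0,ii}\}\le s_{0,n}^i\lambda^2\theta_{0,ii},$$
and define the essential sparsity $S_{0,n}=\sum_i s^i_{0,n}$. Since $\theta_{0,ii}\ge1$, we have $B_{ji}^2\le\theta_{0,ij}^2/\theta_{0,ii}$. Hence $S=S_{0,n}$ satisfies
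$$\sum_{i,j}\min\{B_{ji}^2,\lambda^2\}\le S\lambda^2.\tag{2}$$
This is the only property of $S_{0,n}$ that the proof uses.

### 2.1 The estimation procedure

Let $\hat S_n=n^{-1}\sum_{l=1}^n X^{(l)}X^{(l)\top}$. Let $\hat\Gamma_n$ be the sample correlation matrix, with entries $\hat S_{n,ij}/(\hat S_{n,ii}\hat S_{n,jj})^{1/2}$.

**Selecting the graph.** For each $i$, take any minimizer over $\beta\in\mathbb R^{p-1}$ of
$$\frac1{2n}\sum_{l=1}^n\Big(X_i^{(l)}-\sum_{j\ne i}\beta_jX_j^{(l)}\Big)^2+\lambda_n\sum_{j\neq i}|\beta_j|.$$
The factor $1/(2n)$ only fixes the scale of $\lambda_n$, and is the one used in Appendix F of ZRXB. Collect the minimizers as the columns of a matrix $\hat B$ with zero diagonal. Equivalently, $\hat B$ minimizes
$$\tfrac12\langle I-W,\hat S_n(I-W)\rangle+\lambda_n|W|_1\tag{3}$$
over all matrices $W$ with zero diagonal. For a threshold $\tau>0$, the selected edge set is
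$$\hat E_n=\{(i,j):|\hat B_{ij}|>\tau\ \text{ or }\ |\hat B_{ji}|>\tau\}.$$

**Refitting by maximum likelihood.** For an edge set $E$, let $\mathcal M_E$ be the set of symmetric positive definite matrices whose off-diagonal entries vanish outside $E$. Define
$$\hat\Theta_n(E)=\operatorname*{argmin}_{\Theta\in\mathcal M_E}\ \big\{\mathrm{tr}(\Theta\hat\Gamma_n)-\log\det\Theta\big\}.\tag{4}$$
The Gelato estimators are $\hat\Theta_n=\hat\Theta_n(\hat E_n)$ and $\hat\Sigma_n=\hat\Theta_n^{-1}$.

## 3 Theoretical results

We state the theorem of ZRXB first, and then the finite-sample version from which we deduce it. Both $p$ and $\Sigma_0$ may depend on $n$, subject to the following assumptions.

- **(A1)** $p=o(e^{cn})$ for some $0<c<1$, and $S_{0,n}=o(n/\log\max(n,p))$.
- **(A2)** The eigenvalues of $\Sigma_0$ lie in $[m,M]$ for constants $0<m\le M<\infty$.

Put $\kappa=M/m$. The unit diagonal forces $m\le1\le M$. Define the risk
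$$R(\Theta)=\mathrm{tr}(\Theta\Sigma_0)-\log\det\Theta,$$
so that $R(\Theta)-R(\Theta_0)=2D_{\rm KL}\big(\mathcal N(0,\Sigma_0)\,\|\,\mathcal N(0,\Theta^{-1})\big)$.

**Theorem 1** (ZRXB, Theorem 1). *Assume (A1) and (A2). For suitable $\lambda_n$ and $\tau$ and all large $n$, with probability at least $1-1/p^2$,*
$$|\hat E_n|\le4S_{0,n}\qquad\text{and}\qquad|\hat E_n\setminus E_0|\le2S_{0,n}.$$
*Moreover, with constants depending only on $m$ and $M$,*
$$\begin{aligned}
\|\hat\Theta_n-\Theta_0\|_2\le\|\hat\Theta_n-\Theta_0\|_F&=O_P\Big(\sqrt{S_{0,n}\log\max(n,p)/n}\Big),\\
\|\hat\Sigma_n-\Sigma_0\|_2\le\|\hat\Sigma_n-\Sigma_0\|_F&=O_P\Big(\sqrt{S_{0,n}\log\max(n,p)/n}\Big),\\
R(\hat\Theta_n)-R(\Theta_0)&=O_P\big(S_{0,n}\log\max(n,p)/n\big).
\end{aligned}$$

The original statement has probability $1-d/p^2$ with $d>2$. It also assumes a bound (A0) on the node degrees and a lower bound on $\mathrm{Var}(V_i)$. We do not need these as separate hypotheses.

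**Theorem 2.** *Assume (A2), and let $S\ge0$ be an integer satisfying (2). Let $p\le q\le e^n$ and $\delta=30\sqrt{2\log(q)/n}$. Suppose that*
$$\lambda_n\ge2\delta,\qquad\tau\ge24\kappa\lambda_n,\qquad r:=4\kappa\tau\sqrt S\le\tfrac12.\tag{5}$$
*Then, with probability at least $1-1/q^2$, the following holds for every minimizer $\hat B$ of (3). The selected graph satisfies*
$$|\hat E_n|\le4S,\qquad|\hat E_n\setminus E_0|\le2S,\tag{6}$$
*the estimator $\hat\Theta_n$ exists and is unique, and*
$$\|\hat\Theta_n-\Theta_0\|_F\le3r/m,\qquad\|\hat\Sigma_n-\Sigma_0\|_F\le3Mr,\qquad R(\hat\Theta_n)-R(\Theta_0)\le3r^2.$$

**Remark 3.** With $q=p$, the tuning parameters can be taken to be sufficiently large constant multiples of $\lambda$, as in ZRXB. Our numerical constants differ from theirs and are not optimized. For Theorem 1 we take $q=\max(n,p)$, so that the failure probability tends to zero even when $p$ stays bounded.

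**Remark 4.** Every non-isolated node has $s^i_{0,n}\ge1$, so (A1) implicitly bounds the node degrees. Condition (2) involves no rounding row by row and imposes no such bound. For example, Theorem 2 allows $S=1$ for a complete graph with $\|B\|_F\le\lambda$.

### 3.1 Discussion and connections to previous work

We know of no later proof of Theorem 1 as a whole. We therefore compare each stage with ZRXB and with the other tools now available for it.

**The design.** ZRXB import bounds on restricted and sparse eigenvalues from Zhou [2009a] and Rudelson and Zhou [2013]. An alternative is the theorem of Raskutti et al. [2010], which rests on Gaussian comparison and concentration. Closest to our argument are Oliveira [2013, Lemma 5.1] and Lecué and Mendelson [2017, Lemma 2.7]. They use Maurey's empirical method to extend a lower bound from sparse vectors to all vectors, and the averaging computation (13) is theirs. Both papers first prove the bound for *all* sparse vectors, by PAC-Bayesian and Vapnik–Chervonenkis methods respectively. We skip that stage. As in Maurey's covering argument, the random vector in (13) takes only finitely many values, and for Gaussian data a union bound over these values is enough.

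**Regression and thresholding.** ZRXB quote an oracle inequality from Zhou [2010], whose constants involve sparse eigenvalues of order up to the maximal degree. We keep from that work the comparison with a truncated coefficient vector, an idea present in Candès and Tao [2007]. We combine it with the usual basic inequality for the Lasso [Bickel et al., 2009]. Because the concentration bound is applied to the residuals of the *truncated* regressions, the weak coefficients leave only the deterministic matrix $\Sigma_0B_{T^c}$ in (14). The thresholding step follows Zhou [2009b] and van de Geer et al. [2011], and needs only the Frobenius error.

**Refitting.** ZRXB adapt the method of Rothman et al. [2008]. They construct a sparse approximation of $\Theta_0$ and control its spectrum and its inverse. They then expand the likelihood on a sphere around it and conclude by convexity. The covariance matrix and the risk each require a further theorem.

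We work instead with the symmetrized Kullback–Leibler divergence. Huang and Zhang [2012] combine this divergence with first-order conditions, and record its spectral form (15) for the graphical Lasso. Self-concordance gives a global lower bound on it in terms of either error [Nesterov, 2004, Section 4.1]. Omitted edges make the precision error and the covariance error appear together in (17), and identity (18) handles both in one step. The existence criterion by positive definite completion is classical [Dempster, 1972].

### 3.2 An outline for Theorem 1

Let $T$ index the entries of $B$ that exceed $\lambda$ in absolute value, and put $H=\hat B-B_T$. Appendix A constructs an event of high probability, and every later step is deterministic.

**Regression.** Comparing the values of (3) at $\hat B$ and $B_T$ gives $\|H\|_F\le\tau\sqrt S$ (Appendix B).

**Thresholding.** At most $S$ entries of $H$ can then exceed $\tau$ in absolute value, which gives (6). The discarded part of $\Theta_0$ has Frobenius norm at most $3\tau\sqrt S/m$ (Appendix C).

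**Refitting.** The error of the MLE is controlled by the sampling error on the retained edges plus the size of $\Theta_0$ on the discarded ones (Appendix D).

## 4 Conclusions

The Gelato rates follow from a chi-square tail bound and the optimality conditions of the two convex programs that define the estimator. The refitting bound, Proposition 9, is deterministic and makes no reference to the Lasso. It therefore applies to a graph selected from the same data by any other method.

## Appendix A. Theoretical analysis and proofs

Appendices A–C use the hypotheses of Theorem 2. By (5), $r\ge192\kappa^2\delta\sqrt S$. Thus
$$\lambda\le\delta\le\lambda_n/2\le\tau/48\qquad\text{and}\qquad\kappa\delta\sqrt S\le1/384.\tag{7}$$
Let $T=\{(j,i):|B_{ji}|>\lambda\}\subseteq E_0$. Condition (2) gives
$$|T|\le S,\qquad\|B_{T^c}\|_F\le\lambda\sqrt S.\tag{8}$$
Let $u_1,\dots,u_p$ be the columns of $U=I-B_T$. Then $u_i^\top X=V_i+(B_{T^c}e_i)^\top X$ is a sum of two independent terms, so
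$$u_i^\top\Sigma_0u_i\le1+M\lambda^2S\le2.\tag{9}$$

### A.1 Concentration bounds for the random design

We use the following inequality [Laurent and Massart, 2000, Lemma 1]: for all $x>0$,
$$\mathbb P\Big(|\chi_n^2/n-1|>2\sqrt{x/n}+2x/n\Big)\le2e^{-x}.\tag{10}$$
Let $\mathcal Z_k$ be the set of sums of $k$ vectors, repetitions allowed, from $\{\pm e_i,\pm u_i:1\le i\le p\}$. Put $\eta_k=20\sqrt{k\log(q)/n}$ and define the event
$$\mathcal X_k=\big\{\,|z^\top(\hat S_n-\Sigma_0)z|\le\eta_k\,z^\top\Sigma_0z\ \text{ for all }z\in\mathcal Z_k\big\}.$$

**Lemma 5.** *If $k\ge2$ and $k\log q\le2n$, then $\mathbb P(\mathcal X_k^c)\le1/(2q^2)$.*

*Proof.* For fixed $z\ne0$, the ratio $z^\top\hat S_nz/z^\top\Sigma_0z$ is distributed as $\chi^2_n/n$. Apply (10) with $x=5k\log q$, for which
$$2\sqrt{x/n}+2x/n\le(2\sqrt5+10\sqrt2)\sqrt{k\log(q)/n}\le\eta_k.$$
Since $|\mathcal Z_k|\le(4p)^k\le q^{3k}$, the union bound gives $\mathbb P(\mathcal X_k^c)\le2q^{-2k}\le1/(2q^2)$. ∎

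**Lemma 6.** *With probability at least $1-1/q^2$,*
$$|\hat S_n-\Sigma_0|_\infty\le\delta,\qquad|(\hat S_n-\Sigma_0)U|_\infty\le\delta,\tag{11}$$
*and every $H\in\mathbb R^{p\times p}$ satisfies*
$$|H|_1\le6M\sqrt S\,\|H\|_F\quad\Longrightarrow\quad\langle H,\hat S_nH\rangle\ge\tfrac m4\|H\|_F^2.\tag{12}$$

*Proof.* We apply Lemma 5 twice. First take $k=2$, which is allowed because $\log q\le n$. Let $v\in\{e_i,u_i\}$. On $\mathcal X_2$, polarization with $e_j\pm v\in\mathcal Z_2$ and (9) give
$$|e_j^\top(\hat S_n-\Sigma_0)v|\le\tfrac12\eta_2\,(1+v^\top\Sigma_0v)\le\tfrac32\eta_2=\delta.$$
This is (11).

If $S=0$, then (12) concerns only $H=0$ and is trivial. Otherwise take
$$k=1+\lceil144M^2S/m\rceil\le146\kappa^2S.$$
By (7), $\eta_k\le\delta\sqrt k\le1/2$. In particular $k\log q\le2n$, so Lemma 5 applies. On $\mathcal X_k$, the matrix $Q=\hat S_n-\Sigma_0/2$ satisfies $0\le z^\top Qz\le z^\top\Sigma_0z$ for all $z\in\mathcal Z_k$. Taking $z=ke_j$ shows that $Q_{jj}\le1$.

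Keep the data fixed, and let $h\in\mathbb R^p$ have $\|h\|_1=1$. Let $Z$ be the sum of $k$ independent random vectors, each equal to $\mathrm{sign}(h_j)e_j$ with probability $|h_j|$. Each summand has mean $h$, and $Z$ always lies in $\mathcal Z_k$. Hence
$$0\le\mathbb E\,Z^\top QZ=k(k-1)\,h^\top Qh+k\sum_j|h_j|Q_{jj}\le k(k-1)\,h^\top Qh+k.\tag{13}$$
By homogeneity, $h^\top\hat S_nh\ge\frac m2\|h\|_2^2-\|h\|_1^2/(k-1)$ for every $h\in\mathbb R^p$. Summing over the columns of $H$ gives
$$\langle H,\hat S_nH\rangle\ge\tfrac m2\|H\|_F^2-|H|_1^2/(k-1).$$
Since $36M^2S/(k-1)\le m/4$, this implies (12). ∎

## Appendix B. Bounds for nodewise regressions

**Lemma 7.** *If (11) and (12) hold, then $H=\hat B-B_T$ satisfies $\|H\|_F\le24\kappa\lambda_n\sqrt S\le\tau\sqrt S$.*

*Proof.* The value of (3) at $\hat B$ is at most its value at $B_T$. Since $I-\hat B=U-H$, this reads
$$\tfrac12\langle H,\hat S_nH\rangle\le\langle H,\hat S_nU\rangle+\lambda_n\big(|B_T|_1-|B_T+H|_1\big).$$
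The triangle inequality and (8) give
$$|B_T|_1-|B_T+H|_1\le2|H_T|_1-|H|_1\le2\sqrt S\,\|H\|_F-|H|_1.$$
By (1), $\Sigma_0U$ differs from $\Sigma_0B_{T^c}$ by a diagonal matrix, while $H$ has zero diagonal. Therefore (11) and (8) give
$$\langle H,\hat S_nU\rangle=\langle H,(\hat S_n-\Sigma_0)U\rangle+\langle H,\Sigma_0B_{T^c}\rangle\le\tfrac12\lambda_n|H|_1+M\lambda\sqrt S\,\|H\|_F.\tag{14}$$
Combining these three displays and using $M\lambda+2\lambda_n\le3M\lambda_n$, we obtain
$$\langle H,\hat S_nH\rangle+\lambda_n|H|_1\le6M\lambda_n\sqrt S\,\|H\|_F.$$
Both terms on the left are nonnegative. The bound on the second shows that (12) applies to $H$. The bound on the first then gives $\frac m4\|H\|_F^2\le6M\lambda_n\sqrt S\,\|H\|_F$. ∎

## Appendix C. Bounds on thresholding

**Lemma 8.** *Suppose that $H=\hat B-B_T$ satisfies $\|H\|_F\le\tau\sqrt S$. Let $\mathcal D$ be the set of off-diagonal pairs outside $\hat E_n$. Then (6) holds, and $\|(\Theta_0)_{\mathcal D}\|_F\le3\tau\sqrt S/m$.*

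*Proof.* Let $K=\{(j,i):|\hat B_{ji}|>\tau\}$. Outside $T$ we have $\hat B=H$. So $|K\setminus T|\le\|H\|_F^2/\tau^2\le S$, and $|K|\le2S$. The set $\hat E_n$ is the union of $K$ and its transpose, and the symmetric set $E_0$ contains $T$. This proves (6).

Next write $B=B_{T^c}+\hat B_T-H_T$. On $\mathcal D$, the entries of $\hat B$ are at most $\tau$ in absolute value. By (8),
$$\|B_{\mathcal D}\|_F\le\lambda\sqrt S+\tau\sqrt{|T|}+\|H\|_F\le3\tau\sqrt S.$$
Finally, $|\theta_{0,ji}|=\theta_{0,ii}|B_{ji}|\le|B_{ji}|/m$ for $j\ne i$. ∎

## Appendix D. Bounds on MLE refitting

**Proposition 9.** *Assume (A2). Let $E$ be any edge set and $\mathcal D$ the set of off-diagonal pairs outside it. Put*
$$a=\|(\hat\Gamma_n-\Sigma_0)_E\|_F,\qquad b=\|(\Theta_0)_{\mathcal D}\|_F.$$
*Suppose that $a/m+Mb\le r$ for some number $r<1$. Then (4) has a unique minimizer $\hat\Theta$. With $\hat\Sigma=\hat\Theta^{-1}$,*
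$$\max\Big\{m\|\hat\Theta-\Theta_0\|_F,\ \frac{\|\hat\Sigma-\Sigma_0\|_F}{M}\Big\}\le\frac{2r}{1-r^2},\qquad R(\hat\Theta)-R(\Theta_0)\le\frac{2r^2}{1-r^2}.$$

### D.1 Proof of Theorems 1 and 2

Work on the event of Lemma 6. Lemmas 7 and 8 give (6), and they give $b\le3\tau\sqrt S/m$ for $E=\hat E_n$.

To bound $a$, note that $|\hat\Gamma_{n,ij}|\le1$. By (11), $\hat S_{n,ii}$ and $\hat S_{n,jj}$ lie within $\delta$ of $1$, and hence so does their geometric mean. Thus
$$|\hat\Gamma_{n,ij}-\hat S_{n,ij}|=|\hat\Gamma_{n,ij}|\,\big|1-(\hat S_{n,ii}\hat S_{n,jj})^{1/2}\big|\le\delta.$$
It follows that $|\hat\Gamma_n-\Sigma_0|_\infty\le2\delta$, and so $a\le2\delta\sqrt{4S}\le\tau\sqrt S$. Therefore
$$a/m+Mb\le4\kappa\tau\sqrt S=r\le\tfrac12.$$
Since $2/(1-r^2)\le3$, Proposition 9 proves Theorem 2.

For Theorem 1, take $S=S_{0,n}$, $q=\max(n,p)$, $\lambda_n=2\delta$ and $\tau=24\kappa\lambda_n$. By (A1), $q\le e^n$ for large $n$, and
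$$r=192\kappa^2\delta\sqrt{S_{0,n}}=O\Big(\sqrt{S_{0,n}\log\max(n,p)/n}\Big)\longrightarrow0.$$
So Theorem 2 applies for all large $n$. Its failure probability $1/q^2$ is at most $1/p^2$ and tends to zero. This gives every assertion of Theorem 1. ∎

### D.2 Proof of Proposition 9

**Existence.** The matrix $\Psi=\Sigma_0+(\hat\Gamma_n-\Sigma_0)_E$ agrees with $\hat\Gamma_n$ on $E$ and on the diagonal. It satisfies $\Psi\succeq(m-a)I$, and $m-a>0$. For $\Theta\in\mathcal M_E$ with eigenvalues $\varphi_j$, the objective in (4) is therefore
$$\mathrm{tr}(\Theta\Psi)-\log\det\Theta\ \ge\ \sum_j\big((m-a)\varphi_j-\log\varphi_j\big).$$
So its sublevel sets in $\mathcal M_E$ are compact, and a minimizer $\hat\Theta$ exists. It is unique by strict convexity. Differentiating in the free entries gives the likelihood equations: $\hat\Sigma=\hat\Gamma_n$ on $E$ and on the diagonal.

**Error bounds.** Let $\mu_1,\dots,\mu_p>0$ be the eigenvalues of $A=\Sigma_0^{1/2}\hat\Theta\Sigma_0^{1/2}$, and put $t_j=\mu_j+\mu_j^{-1}-2\ge0$. Define
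$$J=\langle\hat\Theta-\Theta_0,\ \Sigma_0-\hat\Sigma\rangle=\mathrm{tr}(A+A^{-1}-2I)=\sum_jt_j,\tag{15}$$
and let $L=\big(\|A-I\|_F^2+\|A^{-1}-I\|_F^2\big)^{1/2}$. We have $\hat\Theta-\Theta_0=\Theta_0^{1/2}(A-I)\Theta_0^{1/2}$ and $\hat\Sigma-\Sigma_0=\Sigma_0^{1/2}(A^{-1}-I)\Sigma_0^{1/2}$, so
$$\|\hat\Theta-\Theta_0\|_F\le L/m,\qquad\|\hat\Sigma-\Sigma_0\|_F\le ML.\tag{16}$$

Now evaluate the inner product in (15) entry by entry. On the diagonal, its second factor vanishes. On $E$, the second factor equals $\Sigma_0-\hat\Gamma_n$. On $\mathcal D$, the first factor equals $-\Theta_0$. By Cauchy–Schwarz and (16),
$$J\le a\|\hat\Theta-\Theta_0\|_F+b\|\hat\Sigma-\Sigma_0\|_F\le rL.\tag{17}$$
On the other hand, expanding the squares verifies the identity
$$(\mu_j-1)^2+(\mu_j^{-1}-1)^2=t_j^2+2t_j.\tag{18}$$
Summing over $j$, and using $t_j\ge0$ and then (17), we find
$$L^2\le J^2+2J\le r^2L^2+2rL.$$
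Hence $L\le2r/(1-r^2)$, and (16) gives both Frobenius bounds. Finally, $-\log\mu\le\mu^{-1}-1$ yields
$$R(\hat\Theta)-R(\Theta_0)=\sum_j(\mu_j-1-\log\mu_j)\le J\le rL\le\frac{2r^2}{1-r^2}.\qquad∎$$
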